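# Exact minimax Bures risks and optimal design in non-adaptive low rank tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Acharya, Kypraios and Guţă found that, for the covariant measurement, the Bures risk of the projected least squares estimator grows steeply with the rank of a low rank state. We ask how much of this error is unavoidable when both the estimator and the non-adaptive measurement design may be changed.

Consider $N$ copies of a $d$-dimensional state of rank at most $r$. For $r\to\infty$ and $r/d\to0$, we prove that the minimax infidelity over *all* non-adaptive single-copy measurements is $(1+o(1))\min\{1,r\sqrt{d/N}\}$, and that the covariant measurement attains it. In this regime $N=r^2d$ is therefore a sharp threshold, below which no such design guarantees a non-vanishing fidelity.

For fixed rank, with $d\to\infty$ and $N/d\to\infty$, we determine the minimax Bures risk of the covariant measurement. It is asymptotic to $\max_{2\le k<r}(r-k)\sqrt{1-1/k}\,\sqrt{d/N}$ for $r\ge3$, and to $\sqrt{2d/(N\log(N/d))}$ for $r=2$. These values are attained by a two step generalised least squares estimator, and the lower bound holds even if the spectrum is known.

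## 1 Introduction

Many tomography experiments fix their measurements before any data are collected, and report the result in terms of fidelity. It is then natural to ask which measurements and estimators give the best guarantee for states of low rank.

Acharya, Kypraios and Guţă [1] compared several estimators on states with $r$ equal non-zero eigenvalues, chosen as plausibly the hardest of their rank. For the covariant measurement and $r\ll d\ll N$, their asymptotic analysis gives the projected least squares (PLS) estimator a Bures risk of about $2r\sqrt{d/N}$. Their simulations show a similar dependence on rank for other designs and estimators. They also show that the Bures error closely follows the Hellinger error of the eigenvalues, in line with the qubit theory of [2], and that a preliminary generalised least squares (GLS) step improves the accuracy.

In this paper we ask how much of the error $2r\sqrt{d/N}$ is forced by the problem, and which states force it. For large rank $r\ll d$ the answer is one half, whatever non-adaptive design is used. The states responsible have two distinct non-zero eigenvalues. For fixed rank and the covariant measurement, we show that the difficulty lies in their eigenvectors.

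Earlier results determine this risk up to constant or logarithmic factors. The PLS bounds of [11] give infidelity $\gamma$ from $O(r^2d/\gamma^2)$ copies. Haah et al. [12] proved that non-adaptive single-copy measurements need $\Omega(r^2d/(\gamma^2\log(2/\gamma)))$ copies for small $\gamma$, also using spectra with two levels. A similar logarithm appears for qubits in [8]. For the trace norm the optimal order is known, both without [14] and with [17] adaptivity. For infidelity, adaptivity improves the rate [6]. Bures rates in the trace regression model are given in [13]. To our knowledge, neither the exact constant nor an asymptotically optimal design was known.

We now describe the content of each section, writing $\sigma=\sqrt{d/N}$. Section 2 sets up the problem.

Section 3 contains the main result. If $r\to\infty$ and $r/d\to0$, the minimax infidelity over all non-adaptive single-copy designs is $(1+o(1))\min\{1,r\sigma\}$. The value $\sigma$ is the threshold of Baik, Ben Arous and Péché [4], below which an eigenvalue of the state disappears into the Wigner spectrum of the least squares error. Impossibility below such thresholds has been proved for specific random models [16, 18]. Here the design is arbitrary and need not produce a Wigner law. Our argument instead combines a Bayesian Cramér–Rao type inequality, in the spirit of [10], with an inequality obtained by replacing one outcome. It also removes the logarithm from the risk lower bound when $3\le r\le cd$, for a small constant $c$.

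Section 4 proves the matching upper bound, using the covariant measurement and an estimator with the same cost as PLS. Its eigenvalue shrinkage rule is known from matrix denoising with Frobenius loss [7, 9]. We analyse it for the Bures distance, uniformly over spectra and for growing rank.

Section 5 treats fixed rank and the covariant measurement, for $d\to\infty$ and $N/d\to\infty$. Here the unequal variances of the outcomes matter at leading order, and we attain the exact constant by a GLS step. The gain is the Fisher information in the kernel of a flat state, studied by Zhu [19]. Weighted spectral estimators play a related role in phase retrieval [16]. At rank two the gain is logarithmic, which shows that the logarithm in [12] cannot be removed there.

The random matrix arguments are collected in the appendix.

## 2 Quantum tomography

Let $\mathcal S_d(r)$ be the set of states on $\mathbb C^d$ of rank at most $r$. A *design* is a list of $N$ POVMs, one for each copy, fixed before the experiment. Refining a POVM can only add information. We may therefore take the $i$-th one to be $|\psi\rangle\langle\psi|\,\nu_i({\rm d}\psi)$, where $\nu_i$ is a measure on unit vectors with

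$$\int|\psi\rangle\langle\psi|\,\nu_i({\rm d}\psi)=\mathbf 1 .$$

In particular $\nu_i$ has mass $d$. Our lower bounds use priors that do not depend on the design, so they also cover randomly chosen designs. Estimators may be randomised.

Throughout, $\sigma=\sqrt{d/N}$ and $\ell=\log(1/\sigma)$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for Schatten norms and $|\cdot|$ for the Euclidean norm. A standard Gaussian vector or matrix has independent complex entries with $\mathbb E|g|^2=1$, and $\phi$ denotes its density. Scalars added to matrices stand for multiples of the identity.

### 2.1 Error functions

For positive matrices let

$$F(A,A')=\|\sqrt A\sqrt{A'}\|_1,\qquad D_B(A,A')^2={\rm Tr}A+{\rm Tr}A'-2F(A,A').$$

The Bures distance $D_B$ is a metric, equal to the minimum of $\|M-M'\|_2$ over factorisations $A=MM^*$, $A'=M'M'^*$ [5]. Its square is homogeneous of degree one, additive over direct sums, and at most $\|A-A'\|_1$.

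For states we use the infidelity $L=1-F^2$, which satisfies $L\le D_B^2\le L+L^2$. The minimax risk is

$$R=\inf_{\text{designs}}\ \inf_{\hat\rho}\ \sup_{\rho\in\mathcal S_d(r)}\mathbb E\,L(\hat\rho,\rho),$$

and $R_{\rm cov}\ge R$ is the same quantity with the design fixed to be covariant.

We need two elementary inequalities. Minimising $D_B(cA,\rho)^2$ over $c\ge0$ gives

$$L(A/{\rm Tr}A,\rho)\le D_B(A,\rho)^2. \tag{1}$$

If $A=0$, we read $A/{\rm Tr}A$ as an arbitrary state. Next, let $Q$ be a projection and let $\omega$ be a state on its range with $Q\hat\rho Q={\rm Tr}(Q\hat\rho)\,\omega$. Fidelity increases under pinching by $Q$ and $1-Q$, so the Cauchy–Schwarz inequality gives

$$L(\hat\rho,\rho)\ge{\rm Tr}(Q\rho)-F(\omega,\rho)^2. \tag{2}$$

### 2.2 The covariant measurement

Here every $\nu_i$ is $d$ times the uniform probability measure, and the least squares (LS) estimator is

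$$\hat\rho_{\rm LS}=\frac{d+1}{N}\sum_{i=1}^N|\psi_i\rangle\langle\psi_i|-1 .$$

A net argument and Bernstein's inequality give absolute constants $C_1,c_1$ such that [11]

$$\mathbb P(\|\hat\rho_{\rm LS}-\rho\|\ge x)\le2\exp\big(C_1d-c_1N\min\{x,x^2\}\big). \tag{3}$$

Multiply the outcome $\psi_i$ by an independent uniform phase and by the square root of an independent ${\rm Gamma}(d+1)$ variable. The resulting vector $g_i$ has density

$$(g^*\rho g)\,\phi(g), \tag{4}$$

and $\mathbb E\,g_ig_i^*=1+\rho$. Observing the $g_i$ is equivalent to observing the $\psi_i$. The coordinates of $g_i$ outside the support of $\rho$ are standard Gaussian and independent of the others, a feature also used in [17].

## 3 A lower bound for every design

**Theorem 3.1.**

(a) *If $r\to\infty$ and $r/d\to0$, then uniformly in $N$ both $R$ and $R_{\rm cov}$ equal*

$$(1+o(1))\min\{1,r\sigma\}.$$

*If also $r\sigma\to0$, the same holds with the loss $D_B^2$ in place of $L$.*

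(b) *There is an absolute constant $c>0$ such that $R\ge c\min\{1,r\sigma\}$ for all $3\le r\le cd$ and all $N$.*

In the regime of (a), infidelity $\gamma\in(0,1)$ thus requires $(1+o(1))r^2d/\gamma^2$ copies. With $N=\alpha r^2d$ copies, the best guaranteed mean squared fidelity tends to $\max\{0,1-\alpha^{-1/2}\}$. We prove the lower bounds here and the upper bound in section 4.

### 3.1 The prior and the posterior overlap

Write $r=k+s$ with $k\ge2$ and $s\ge1$, and fix $0<\gamma<1$. Let $X_0$ and $X$ be independent standard Gaussian matrices of sizes $d\times k$ and $d\times s$. Put

$$B_0=\frac{1-\gamma}{kd}X_0X_0^*,\qquad a=\frac\gamma{sd},\qquad Z={\rm Tr}B_0+a\|X\|_2^2,\qquad\rho=\frac{B_0+aXX^*}{Z}.$$

Then $\mathbb EZ=1$ and ${\rm Var}Z\le1/d$. We reveal $X_0$ to the statistician, so the data are $Y=(X_0,\psi_1,\dots,\psi_N)$. Define

$$S=\frac{XX^*}s,\qquad\Sigma=\mathbb E[S|Y],\qquad q=\frac s{d^2}\,\mathbb E\,{\rm Tr}\Sigma^2,\qquad\theta=\frac\gamma{s\sigma}.$$

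The overlap $q$ would be close to one if $X$ were known and $s\ll d$. The parameter $\theta$ compares the small eigenvalues with $\sigma$. Note that $\theta^2=a^2dN$.

**Proposition 3.2.** *There are absolute constants $C,d_0$ such that, for $d\ge\max\{d_0,r\}$ and every design,*

$$\Big(1-\theta^2-\frac{2\gamma}s\Big)q\le C\Big(\theta^2\sqrt{\frac1k+\frac1s}+\frac1{\sqrt d}+\frac sd\Big).$$

*Proof.* Let $P_i=|\psi_i\rangle\langle\psi_i|$ and

$$\mu_i={\rm Tr}\,P_i(B_0+aXX^*),\qquad p_i=\frac{\mu_i}Z,\qquad W=a\sum_{i=1}^N\Big(\frac{P_i}{p_i}-1\Big).$$

Completeness of the POVMs gives $\mathbb E[W|X_0,X]=0$. We will bound $\mathbb E\,{\rm Tr}(W\Sigma^2)$ from above and from below.

*1. The score.* The posterior density of $X$ is

$$\pi(X)\propto e^{-\|X\|_2^2}\,Z^{-N}\prod_i\mu_i .$$

Almost surely ${\rm Tr}(P_iB_0)>0$ for all $i$. Hence $\pi$ is smooth, positive and rapidly decreasing, which justifies the integrations by parts below. For the $j$-th column $x_j$ of $X$, the Wirtinger gradient is

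$$\frac{\partial\log\pi}{\partial\bar x_j}=\frac{(W-Z)x_j}Z .$$

The derivatives of $\pi\bar x_{j\beta}$ and $Z\pi\bar x_{j\beta}$ with respect to $\bar x_{j\alpha}$ integrate to zero. Averaging over $j$ gives

$$\mathbb E[Z^{-1}WS|Y]=\Sigma-1,\qquad\mathbb E[WS|Y]=\mathbb E[(Z-a)S-Z\,|\,Y]. \tag{5}$$

*2. The Hessian.* Fix $u\in\mathbb C^d$. Let $\partial_u=\sum_\alpha u_\alpha\,\partial/\partial x_{j\alpha}$ and $\varphi=u^*(W-Z)x_j$. Then $\partial_u\pi=\pi\bar\varphi/Z$, so

$$\mathbb E[\partial_u\varphi|Y]=-\mathbb E\big[|\varphi|^2/Z\,\big|\,Y\big]\le0 .$$

We have $\partial_uZ=a\,x_j^*u$ and $\partial_u\mu_i=a\,x_j^*P_iu$, and also $W+aN=aZ\sum_iP_i/\mu_i$. The average of $\partial_u\varphi$ over $j$ is therefore

$$u^*\Big[W-Z-aS+\frac aZ(W+aN)S-\Phi\Big]u,$$

where

$$\Phi=a^2d\sum_ih_i\frac{P_i}{p_i},\qquad h_i=\frac{{\rm Tr}(P_iS)}{d\mu_i}.$$

Use the first identity in (5) and drop the positive term $a^2NS/Z$. This yields $\mathbb E[W|Y]\le\mathbb E[Z+a+\Phi|Y]$.

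Since $h_i\le1+(h_i-1)_+$, we have

$$\Phi\le\frac\gamma sW+\theta^2+\Xi,\qquad\Xi=a^2d\sum_i(h_i-1)_+\frac{P_i}{p_i}.$$

Multiplying by $\Sigma^2$ and taking the expected trace, we obtain

$$\Big(1-\frac\gamma s\Big)\mathbb E\,{\rm Tr}(W\Sigma^2)\le\mathbb E\big[(Z+a+\theta^2){\rm Tr}\Sigma^2\big]+\mathbb E\,{\rm Tr}(\Xi\Sigma^2). \tag{6}$$

Integrability is checked in step 4.

*3. Replacing one outcome.* Fix $i$, and let $\Sigma^\psi$ be the posterior mean computed with $\psi_i$ replaced by $\psi$. The design is non-adaptive. So, given $X_0$, $X$ and all other outcomes, $\psi_i$ has law $\langle\psi|\rho|\psi\rangle\nu_i({\rm d}\psi)$. This density is almost surely positive $\nu_i$-almost everywhere. Consequently

$$\mathbb E\frac{|(\Sigma-S)\psi_i|^2}{p_i}=\int\mathbb E|(\Sigma^\psi-S)\psi|^2\,\nu_i({\rm d}\psi)\ge\int\mathbb E|(\Sigma-S)\psi|^2\,\nu_i({\rm d}\psi)=\mathbb E\,{\rm Tr}(\Sigma-S)^2 .$$

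The inequality holds because $\Sigma^\psi\psi$ is a function of $Y$, while $\Sigma\psi$ is the best mean square predictor of $S\psi$ from $Y$.

Summing over $i$ gives $\mathbb E\,{\rm Tr}\big(W(\Sigma-S)^2\big)\ge0$. Expand the square, and use $\mathbb E\,{\rm Tr}(WS^2)=0$ and the second identity in (5):

$$\mathbb E\,{\rm Tr}(W\Sigma^2)\ge2\,\mathbb E\big[(Z-a){\rm Tr}(\Sigma S)-Z\,{\rm Tr}\Sigma\big]. \tag{7}$$

*4. The remainder.* Let $e$ be a fixed unit vector, and put

$$b_0=|X_0^*e|^2/k,\qquad b_1=|X^*e|^2/s,\qquad b=(1-\gamma)b_0+\gamma b_1 .$$

The prior is unitarily invariant and $\nu_i$ has mass $d$. So any function $H$ invariant under simultaneous rotation of its arguments satisfies

$$\mathbb EH(X_0,X,\psi_i)=\mathbb E\big[H(X_0,X,e)\,b/Z\big].$$

The variables $b_0,b_1$ are Gamma variables of mean one, with shapes $k,s$. The variable $Z$ is a convex combination of two such variables with shapes at least $d$. Its positive and negative moments of any fixed order are thus bounded for large $d$.

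We have $e^*S^2e=b_1^2+b_1\Gamma/s$ with $\Gamma\sim{\rm Gamma}(d-1)$. Together with $\Sigma^2\le\mathbb E[S^2|Y]$ and Jensen's inequality, this gives

$$\mathbb E\big[{\rm Tr}(P_i\Sigma^2)^5\big]\le\mathbb E\big[{\rm Tr}(P_iS^2)^5\big]\le C(d/s)^5 .$$

Also, $b_1>b$ implies $b_1>b\ge b_0$, so

$$\mathbb E\Big[\Big(\frac{(h_i-1)_+}{p_i}\Big)^{5/4}\Big]\le d^{5/4}\,\mathbb E\big[|b_1-b_0|^{5/4}\,b_0^{-3/2}Z^{1/4}\big]\le Cd^{5/4}\Big(\frac1k+\frac1s\Big)^{5/8}.$$

The last step is Hölder's inequality, using that $\mathbb Eb_0^{-7/4}$ is bounded for $k\ge2$. A further application of Hölder's inequality, with exponents $5$ and $5/4$, gives

$$\frac s{d^2}\,\mathbb E\,{\rm Tr}(\Xi\Sigma^2)\le C\theta^2\sqrt{\frac1k+\frac1s}. \tag{8}$$

In the same way $\mathbb Ep_i^{-5/4}<\infty$, so the expectations in steps 2 and 3 are finite.

*5. Conclusion.* The variables ${\rm Tr}\Sigma^2$ and ${\rm Tr}(\Sigma S)$ both have mean $qd^2/s$ and root mean square $O(d^2/s)$. Moreover $\mathbb E[Z\,{\rm Tr}\Sigma]=O(d)$, ${\rm Var}Z\le1/d$ and $a\le1/d$. Combining (6), (7) and (8), and multiplying by $s/d^2$, we get

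$$2\Big(1-\frac\gamma s\Big)q\le(1+\theta^2)q+C\Big(\theta^2\sqrt{\frac1k+\frac1s}+\frac1{\sqrt d}+\frac sd\Big).\qquad\square$$

### 3.2 From overlap to fidelity

Let $Q$ project onto the orthogonal complement of the range of $X_0$, so that $Q\rho Q=\gamma\,QSQ/(dZ)$. For any estimator, (2) gives

$$L\ge\frac\gamma Z\Big[\frac{{\rm Tr}(QS)}d-F(\omega,S/d)^2\Big],$$

where the state $\omega$ is a function of $Y$. The bracket lies between $0$ and ${\rm Tr}S/d$.

If $\Pi$ is the support projection of $S$, Hölder's inequality for Schatten norms gives

$$F(\omega,S)\le\|\omega^{1/4}\|_4\,\|\omega^{1/4}S^{1/2}\|_2\,\|\Pi\|_4=s^{1/4}\big({\rm Tr}\,\omega^{1/2}S\big)^{1/2}.$$

Since $\|\omega^{1/2}\|_2=1$, it follows that

$$\mathbb EF(\omega,S/d)^2\le\frac{\sqrt s}d\,\mathbb E\,{\rm Tr}(\omega^{1/2}\Sigma)\le\sqrt q .$$

Using $1/Z\ge1-|Z-1|$, we conclude that

$$R\ge\gamma\Big(1-\frac kd-\sqrt q-\frac2{\sqrt d}\Big), \tag{9}$$

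where $q$ is now the supremum of the overlap over designs.

*Proof of the lower bounds in Theorem 3.1.* Fix $\theta_0<1$ and take $\gamma=\theta_0\min\{1,s\sigma\}$, so that $\theta\le\theta_0$.

For (a), take $k=\lceil\sqrt r\,\rceil$. Proposition 3.2 gives $q\to0$ uniformly in $N$ and the design. Then (9) gives $R\ge(\theta_0-o(1))\min\{1,r\sigma\}$, and we let $\theta_0\uparrow1$. The bound also holds for $D_B^2\ge L$.

For (b), take $k=2$, so that $s\ge r/3$. If $\theta_0$ and $c$ are small absolute constants, then $d\ge3/c$ is large and Proposition 3.2 gives $q\le1/4$. Now apply (9). $\square$

## 4 The shrunk least squares estimator

Let $f(y)=\sqrt{y^2-4}$ for $y\ge2$ and $f(y)=0$ otherwise. For a selfadjoint matrix $T$, let $f_t(T)$ be obtained by applying $f$ to its $t$ largest eigenvalues and setting the others to zero. The *shrunk least squares* estimator is

$$\hat\rho_{\rm SLS}=\frac{f_r(\hat\rho_{\rm LS}/\sigma)}{{\rm Tr}f_r(\hat\rho_{\rm LS}/\sigma)}.$$

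Like PLS, it requires one diagonalisation.

**Theorem 4.1.** *Let $r\to\infty$, $r/d\to0$ and $\sigma\to0$. For the covariant measurement, uniformly over $\rho\in\mathcal S_d(r)$ with non-zero eigenvalues $\lambda_j$,*

$$\mathbb E\,L(\hat\rho_{\rm SLS},\rho)\le\sum_j\min\Big\{\lambda_j,\frac{\sigma^2}{\lambda_j}\Big\}+o(r\sigma).$$

Each term is at most $\sigma$. At a flat state of rank $r$ the sum is at most $r^2\sigma^2$, so the risk there is $o(r\sigma)$ when $r\sigma\to0$. The error $2r\sigma$ found in [1] at those states is therefore due to the estimator.

### 4.1 Shrinkage with weighted noise

The next result serves both this section and the following one. Let $w\in\mathbb R_+^n$ and $U\in\mathbb C^{s\times n}$ be random, and put $D={\rm Diag}(w)$. Let $G$ be an $m\times n$ standard Gaussian matrix independent of $(w,U)$. Define

$$E_w=\frac1{\sqrt d\,|w|}\begin{pmatrix}0&UDG^*\\GDU^*&GDG^*-{\rm Tr}D\end{pmatrix},\qquad K=\frac{UD^2U^*}{|w|^2},\qquad\varepsilon=\frac{\sqrt d\,\max_iw_i}{|w|}.$$

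**Proposition 4.2.** *Let $1\le t\le s$, $s/d\to0$ and $m/d\to1$. Let $\Theta\ge0$ be a possibly random $s\times s$ matrix of rank at most $t$, with non-zero eigenvalues $\theta_j$, and let $\Delta$ be a selfadjoint random matrix. Suppose that*

$$\varepsilon\to0,\qquad\|K-1\|_2/\sqrt t\to0,\qquad\|\Delta\|_2/\sqrt t\to0$$

*in probability. Then $T=(\Theta\oplus0)+E_w+\Delta$ satisfies*

$$D_B\big(f_t(T),\Theta\oplus0\big)^2\le\sum_j\min\{\theta_j,1/\theta_j\}+o_P(t).$$

The proof is in the appendix. To pass to expectations we use a cruder bound. If $\Theta\ge0$ has rank at most $t$ and $T=\Theta+E$, Weyl's inequalities give $\|f_t(T)-T\|\le2+\|E\|$. As $f_t(T)-\Theta$ has rank at most $2t$,

$$D_B(f_t(T),\Theta)^2\le\|f_t(T)-\Theta\|_1\le4t(1+\|E\|). \tag{10}$$

### 4.2 Asymptotic risk

*Proof of Theorem 4.1.* It suffices to consider an arbitrary sequence of states. Use the representation (4) and write $g_i=(u_i,y_i)$, where $u_i$ lies in an $r$-dimensional subspace containing the support of $\rho$. Let $U$ and $G$ have columns $u_i$ and $y_i$, and take $w_i=1$ and $s=t=r$. Then $\varepsilon=\sigma$ and

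$$T_g:=\frac1N\sum_ig_ig_i^*-1=\big((K-1)\oplus0\big)+\sigma E_w .$$

We have $\mathbb EK=1+\rho$ and

$$\mathbb E\|K-1-\rho\|_2^2\le\frac{\mathbb E|u_1|^4}N=\frac{(r+1)(r+2)}N .$$

Since $\|\rho\|_2\le1$ and $r\to\infty$, this gives $\|K-1\|_2=o_P(\sqrt r)$.

The radii $|g_i|$ are independent of the $\psi_i$, so $\mathbb E\|T_g-\hat\rho_{\rm LS}\|_2^2=(d+1)/N$. Therefore

$$\hat\rho_{\rm LS}/\sigma=\rho/\sigma+E_w+\Delta,\qquad\mathbb E\|\Delta\|_2^2=O(1+r^2/d)=o(r).$$

Proposition 4.2 and (1) now give the claimed bound in probability. By (1), (10) and (3), $\mathbb EL^2=O(r^2\sigma^2)$. Thus $L/(r\sigma)$ is uniformly integrable, and the bound holds in expectation. $\square$

This completes Theorem 3.1(a). Indeed $R_{\rm cov}\le1$ always, and if $r\sigma\le1$ then $\sigma\to0$ and Theorem 4.1 applies. The statement for $D_B^2$ follows from $D_B^2\le L+L^2$ and the second moment bound just used.

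## 5 Generalised least squares and states of fixed rank

Put $J_1=\ell$ and $J_k=k/(k-1)$ for $k\ge2$, and define

$$\kappa_r=\max_{1\le k<r}\frac{r-k}{\sqrt{J_k}}.$$

**Theorem 5.1.** *Fix $r\ge2$, and let $d\to\infty$ and $N/d\to\infty$. Then $R_{\rm cov}=(1+o(1))\kappa_r\sigma$, that is,*

$$R_{\rm cov}\sim\begin{cases}\displaystyle\max_{2\le k<r}(r-k)\sqrt{1-\frac1k}\,\sqrt{\frac dN},&r\ge3,\\[3mm]\displaystyle\sqrt{\frac{2d}{N\log(N/d)}},&r=2.\end{cases}$$

*The same holds for the loss $D_B^2$. For each $\theta<1$, the lower bound $(\theta-o(1))\kappa_r\sigma$ already holds on a single unitary orbit, which depends on $N$ and $d$.*

For small $\sigma$ we have $\kappa_r=(r-2)/\sqrt2$ when $3\le r\le9$. For large $r$ the maximising $k$ is close to $\sqrt{r/2}$, and the constant is $r-\sqrt{2r}+O(1)$.

The formula reflects a trade-off. A state with $k$ large equal eigenvalues can hide $r-k$ small ones. But outcomes nearly orthogonal to the large eigenvectors are especially informative, and they reduce the effective noise to $\sigma/\sqrt{J_k}$.

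### 5.1 Least favourable states

We use the second moment method, as in [18]. Fix $1\le k<r$ and $\theta<1$, and put $s=r-k$, $m=d-k$ and $\lambda=\theta\sigma/\sqrt{J_k}$. Let

$$\rho_\Pi=\frac{1-s\lambda}k\mathbf 1_k\oplus\lambda\Pi,$$

where $\Pi$ is a uniformly random projection of rank $s$ on $\mathbb C^m$. All these states have the same spectrum.

Write $g=(x,y)\in\mathbb C^k\oplus\mathbb C^m$ and $b(x)=(1-s\lambda)|x|^2/k+s\lambda$. Let $\mathbb E_0$ refer to independent samples with density $b(x)\phi(g)$. By (4), the likelihood ratio of $\rho_\Pi$ is

$$\Lambda_\Pi=\prod_{i=1}^N\Big(1+\lambda\frac{y_i^*\Pi y_i-s}{b(x_i)}\Big).$$

The Gaussian covariance of $y^*\Pi y$ and $y^*\Pi'y$ is $\xi={\rm Tr}(\Pi\Pi')$. Hence

$$\mathbb E_0[\Lambda_\Pi\Lambda_{\Pi'}]=(1+\lambda^2J\xi)^N,\qquad J=\int\frac{\phi(x)}{b(x)}\,{\rm d}x=(1+o(1))J_k .$$

The last equality uses $\int k|x|^{-2}\phi=k/(k-1)$ for $k\ge2$. For $k=1$ it uses $\int_0^\infty e^{-v}(v+\lambda)^{-1}{\rm d}v=\log(1/\lambda)+O(1)$. Thus $N\lambda^2J\le\theta_1m$ eventually, for some constant $\theta_1<1$.

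For any data-dependent state $\omega$ on $\mathbb C^m$, the Cauchy–Schwarz inequality gives

$$\big(\mathbb E\,{\rm Tr}(\omega\Pi)\big)^2\le\mathbb E_0\big\|\mathbb E_\Pi[\Lambda_\Pi\Pi]\big\|_2^2\le\mathbb E\big[\xi e^{\theta_1m\xi}\big],$$

where $\Pi,\Pi'$ are independent in the last expression.

The variable $\xi$ is distributed as $\|V\|_2^2$, where $V$ is an $s\times s$ corner of a Haar unitary. This corner has density $c_m\det(1-VV^*)^{m-2s}$ on $\|V\|\le1$ [20]. Rescaling $V$ by $\sqrt m$ shows that $c_m=O(m^{s^2})$. Since $\det(1-VV^*)\le e^{-\|V\|_2^2}$, a Gaussian integral gives $\mathbb E[\xi e^{\theta_1m\xi}]=O(1/m)$.

Finally $F(\omega,\lambda\Pi)^2\le s\lambda\,{\rm Tr}(\omega\Pi)$. By (2), every estimator has

$$\mathbb EL\ge s\lambda\big(1-O(m^{-1/2})\big).$$

Maximising over $k$ and letting $\theta\uparrow1$ proves the lower bound in Theorem 5.1.

On this orbit the eigenvalues are known, so their Hellinger risk is zero. The agreement between Bures and Hellinger errors observed in [1] at fixed states therefore does not extend to the worst case in high dimension.

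### 5.2 The two step estimator

Set $\tau=\sigma\ell^4$ and $\eta=\sigma\ell^5$. All copies are measured with the covariant measurement, and only the data processing has two steps.

*1. Thresholding.* Compute the LS estimator $\tilde\rho$ from the first $\lceil N/\ell\rceil$ outcomes. Let $P$ be its spectral projection for $[\tau,\infty)$, let $k={\rm rank}P$, and let $\tilde A=P\tilde\rho P$. If $k=0$ or $k>r$, return any state.

*2. Weighting and shrinkage.* For the remaining $n$ outcomes put $x_i=Pg_i$ and $z_i=(1-P)g_i$, and define

$$w(x)=\frac1{x^*\tilde Ax+\eta},\qquad w_i=w(x_i),\qquad J=\int w(x)\phi(x)\,{\rm d}x,$$

$$\hat C=\frac1{nJ}\sum_iw_i(z_iz_i^*-1),\qquad\hat\sigma=\frac{\sqrt d\,|w|}{nJ}.$$

Here $\hat C$ acts on the range of $1-P$, and $|w|^2=\sum_iw_i^2$. The weights are regularised inverse estimated probabilities, as in GLS. With $t=r-k$, return the normalisation of

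$$\tilde A\oplus\hat\sigma f_t(\hat C/\hat\sigma).$$

### 5.3 Asymptotic risk

Constants in this section may depend on $r$. By (3), the event $\|\tilde\rho-\rho\|\le\sigma\ell$ fails with probability at most $2e^{C_1d-c_1d\ell}$. This is eventually below $\sigma^2=o(\kappa_r\sigma)$. We may therefore fix an arbitrary sequence of states and of values $\tilde\rho$ in this event, and argue conditionally. Weyl's inequalities then give $1\le k\le r$.

*The large eigenvalues.* With respect to $P$, write

$$\rho=\begin{pmatrix}A&B^*\\B&C\end{pmatrix},\qquad C_0=C-BA^{-1}B^* .$$

Since $\tilde\rho$ is block diagonal,

$$\|A-\tilde A\|,\ \|B\|\le\sigma\ell,\qquad\|C\|\le2\tau,\qquad\tau/2\le A\le(1+\ell^{-3})\tilde A .$$

The Schur complement $C_0$ is positive and has rank at most $t$. Also ${\rm Tr}(C-C_0)=O(\sigma/\ell^2)$. Compare the factors

$$\begin{pmatrix}A^{1/2}&0\\BA^{-1/2}&C_0^{1/2}\end{pmatrix}\qquad\text{and}\qquad\tilde A^{1/2}\oplus C_0^{1/2}.$$

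Using $\|A^{1/2}-\tilde A^{1/2}\|_2^2\le\|A-\tilde A\|_2^2/\tau$, we obtain

$$D_B(\tilde A\oplus C_0,\rho)^2=O(\sigma/\ell^2)=o(\kappa_r\sigma). \tag{11}$$

If $t=0$ then $C_0=0$ and we are done. Assume from now on that $t\ge1$.

*The weights.* The trace of $\tilde A$ is at most $1+o(1)$, and its largest eigenvalue is at least $1/(2r)$. By Jensen's inequality, $J$ can only decrease if we replace the eigenvalues of $\tilde A$ by their average. Keeping only the largest eigenvalue gives bounds in the other direction. Thus

$$(1-o(1))J_k\le J=O(\ell),\qquad\int w^2\phi\le2r/\eta. \tag{12}$$

Let $v=\mathbb Ew_1^2$. Since ${\rm Tr}C\le2r\tau\le\eta$ eventually, (4) gives

$$v=\int w(x)^2\,(x^*Ax+{\rm Tr}C)\,\phi(x)\,{\rm d}x\le(1+\ell^{-3})J. \tag{13}$$

Also $\mathbb E[1/w_1]\le2{\rm Tr}\tilde A+\eta\le3$, so $v\ge1/9$ by Jensen's inequality.

We have $w_i\le1/\eta$ and $n\eta^2\sim d\ell^{10}$. Chebyshev's inequality therefore gives $|w|^2=nv(1+o_P(1))$. It follows that

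$$\varepsilon=O_P(\ell^{-5}),\qquad\hat\sigma^2=(1+o_P(1))\frac{\sigma^2v}{J^2}\le(1+o_P(1))\frac{\sigma^2}{J_k},\qquad\frac1{\hat\sigma}=O_P\Big(\frac\ell\sigma\Big). \tag{14}$$

*The small eigenvalues.* Split $z_i=(u_i,y_i)$, where $u_i$ lies in an $r$-dimensional subspace containing the range of $C$. Positivity of $\rho$ implies that this subspace contains the range of $B$. Hence the $y_i$ are standard Gaussian and independent of the $(x_i,u_i)$.

Let $U$ and $G$ have columns $u_i$ and $y_i$, and let $\hat C_{11}$ be the upper $r\times r$ block of $\hat C$. Then

$$\hat C=(\hat C_{11}\oplus0)+\hat\sigma E_w .$$

In integrals against (4), the terms containing $B$ are odd in $u$ and vanish. So, for $j=1,2$,

$$\mathbb E\big[w_1^j(u_1u_1^*-1)\big]=\Big(\int w^j\phi\Big)C,\qquad\mathbb E\big[w_1^2\|u_1u_1^*-1\|_2^2\big]=O(v). \tag{15}$$

Taking $j=1$ shows that $\hat C_{11}$ is unbiased for $C$, with $\mathbb E\|\hat C_{11}-C\|_2^2=O(v/(nJ^2))$. By (14),

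$$\|\hat C_{11}-C_0\|_2/\hat\sigma=O_P(d^{-1/2}+\ell^{-1}).$$

Taking $j=2$ shows that $n^{-1}\sum_iw_i^2(u_iu_i^*-1)$ has mean $O(\tau/\eta)$ and variance $O(v/(n\eta^2))$. Hence $\|K-1\|_2\to0$ in probability.

Proposition 4.2 now applies with $s=r$ and $\Theta=C_0/\hat\sigma$. It gives

$$D_B\big(\hat\sigma f_t(\hat C/\hat\sigma),C_0\big)^2\le(t+o_P(1))\hat\sigma\le(1+o_P(1))\frac{(r-k)\sigma}{\sqrt{J_k}}. \tag{16}$$

*Expectations.* By (10), the left side of (16) is at most $4t(\hat\sigma+\|\hat C-C_0\|)$. We claim that this has second moment $O(\sigma^2/J_k)$.

For $\hat\sigma$ and $\hat C_{11}-C_0$ this follows from (12), (13) and (15). For the off-diagonal block, $\mathbb E\|GDU^*\|_2^2=O(dnv)$. For the remaining block, a net argument and Bernstein's inequality give

$$\mathbb E\|GDG^*-{\rm Tr}D\|^2=O(dnv+d^2/\eta^2)=O(dnv).$$

Dividing by $n^2J^2$ proves the claim, so (16) also holds in expectation.

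Combining this with (11), the triangle inequality and (1) gives $\mathbb EL\le(1+o(1))\kappa_r\sigma$. The same estimates give $\mathbb EL^2=O(\sigma^2)=o(\kappa_r\sigma)$, which proves the statement for $D_B^2$. This completes the proof of Theorem 5.1. $\square$

## 6 Conclusions

For $1\ll r\ll d$, the covariant measurement followed by eigenvalue shrinkage is minimax for infidelity among all non-adaptive single-copy procedures, including the constant. Its worst case risk is half the value found in [1] for PLS at flat states, which corresponds to a factor of four in the number of copies. For fixed rank and large $d$ and $N/d$, a GLS step attains the exact minimax constant of the covariant measurement.

Two cases remain open. For fixed $r\ge3$, Theorem 3.1(b) shows that the covariant measurement has the optimal order, but we have not shown that its constant is optimal among all designs. When $r$ is proportional to $d$, we have not determined the constant. Both of our estimators also use the rank bound $r$ to limit the number of retained eigenvalues.

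## A Appendix

### A.1 Weighted Wishart matrices

**Lemma A.1.** *Let $G$ be an $m\times n$ standard Gaussian matrix, let $w\in\mathbb R^n_+$ be deterministic, and let $D={\rm Diag}(w)$. Suppose $m\to\infty$ and $\varepsilon=\sqrt m\max_iw_i/|w|\to0$. Then the spectral distribution of*

$$H=\frac{GDG^*-{\rm Tr}D}{\sqrt m\,|w|}$$

*converges in probability to the semicircle law on $[-2,2]$, and $\|H\|\le2+o_P(1)$.*

*Proof.* Let $c$ be a $p$-cycle, and let $\#$ count cycles. Wick's formula [15] gives

$$\mathbb E\,{\rm Tr}H^p=(\sqrt m|w|)^{-p}\sum_\pi m^{\#(c\pi^{-1})}\prod_{\text{cycles }\beta\text{ of }\pi}{\rm Tr}D^{|\beta|},$$

where the centring restricts the sum to permutations without fixed points.

We have ${\rm Tr}D^j\le(\max_iw_i)^{j-2}|w|^2$ and $\#\pi+\#(c\pi^{-1})\le p+1$. So the term of $\pi$ is at most $m\varepsilon^{p-2\#\pi}$. The pairings give exactly the moments of the Gaussian unitary ensemble, and the other terms are $O(m\varepsilon)$. The same argument with $c$ having two cycles treats $\mathbb E({\rm Tr}H^p)^2$. This proves the semicircle law.

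For the norm, let $H'$ be the corresponding matrix with $n'=\lfloor m/\varepsilon^2\rfloor$ equal weights $|w|/\sqrt{n'}\ge\max_iw_i$. Comparing terms gives $0\le\mathbb E\,{\rm Tr}H^p\le\mathbb E\,{\rm Tr}H'^p$ for every $p$. Therefore

$$\mathbb Ee^{\sqrt m\|H\|}\le2\,\mathbb E\,{\rm Tr}\,e^{\sqrt mH'}\le2m\,\mathbb Ee^{\sqrt m\,\lambda_{\max}(H')}.$$

An $m\times n'$ standard Gaussian matrix has norm exceeding $\sqrt m+\sqrt{n'}+x$ with probability at most $e^{-x^2}$ [3, section 6.2]. The right side is thus $O\big(m\exp[\sqrt m(2+\sqrt{m/n'})]\big)$. Markov's inequality finishes the proof. $\square$

### A.2 Stability of the shrinkage map

Let $\|\Delta\|_{(t)}$ be the root mean square of the $t$ largest singular values of $\Delta$. This is a norm, bounded by both $\|\Delta\|$ and $\|\Delta\|_2/\sqrt t$.

**Lemma A.2.** *Let $T,T_0$ be selfadjoint, and suppose $T_0$ has at most $t$ eigenvalues above $2$. If $\delta=\|T-T_0\|_{(t)}$, then*

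$$\|f_t(T)-f(T_0)\|_1\le4t\sqrt{\delta^2+2\delta}.$$

*Proof.* Obtain $T_1$ from $T$ by capping all but its $t$ largest eigenvalues at $2$. Then $f_t(T)=f(T_1)$. Weyl's inequality $\lambda_{t+i}(T)\le2+\lambda_i(T-T_0)$ gives $\|T_1-T\|_{(t)}\le\delta$, so $\|T_1-T_0\|_{(t)}\le2\delta$.

Let $(y_i,e_i)$ and $(y'_j,e'_j)$ be the eigenpairs of $T_1$ and $T_0$, in decreasing order, and put $c_{ij}=|\langle e_i,e'_j\rangle|^2$. Only pairs with $i\le t$ or $j\le t$ contribute to

$$\|f(T_1)-f(T_0)\|_2^2=\sum_{i,j}c_{ij}\big(f(y_i)-f(y'_j)\big)^2 .$$

Over these pairs, $\sum c_{ij}\le2t$ and $\sum c_{ij}(y_i-y'_j)^2\le8t\delta^2$. Concavity of $f$ on $[2,\infty)$ gives

$$\big(f(y)-f(y')\big)^2\le|y-y'|^2+4|y-y'| .$$

By the Cauchy–Schwarz inequality, the squared Frobenius norm is at most $8t(\delta^2+2\delta)$. The difference has rank at most $2t$, which gives the claim. $\square$

### A.3 Proof of Proposition 4.2

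*1. Decoupling.* Condition on $(w,U)$. Write $DU^*=|w|VK^{1/2}$ with $V$ an $n\times s$ isometry, and let $G_1=GV$. The lower left block of $E_w$ is $G_1K^{1/2}/\sqrt d$. Since $\|G_1\|=O_P(\sqrt d)$ and $\|K^{1/2}-1\|_2\le\|K-1\|_2$, replacing $K$ by $1$ changes this block by $o_P(\sqrt t)$ in Frobenius norm.

Let $G_\perp=G(1-VV^*)$ and $\tilde G=G_\perp+G_2V^*$, where $G_2$ is an independent copy of $G_1$. Then $\tilde G$ is standard Gaussian and independent of $G_1$.

The matrix $G_\perp DV$ is distributed as an $m\times s$ standard Gaussian matrix times a matrix of norm at most $\max_iw_i$. Hence $GDG^*$ and $\tilde GD\tilde G^*$ both differ from $G_\perp DG_\perp^*$ by $O_P(d\max_iw_i)$ in operator norm. After normalisation this is $O_P(\varepsilon)$.

Up to $o_P(1)$ in the norm $\|\cdot\|_{(t)}$, we may thus replace $T$ by

$$\begin{pmatrix}\Theta&G_1^*/\sqrt m\\G_1/\sqrt m&H\end{pmatrix},$$

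where $H$ is as in Lemma A.1 and is independent of $G_1$.

*2. Reduction to rank one.* Let $\mathsf J_M$ be the $M\times M$ matrix with ones next to the diagonal and zeros elsewhere. Its spectral measure at the first basis vector has atoms $x_c\in(-2,2)$ with masses $m_c>0$, for $c=1,\dots,M$. This measure converges to the semicircle law as $M\to\infty$.

The quantile function of the semicircle law is continuous on $[0,1]$. So, for fixed $M$, Lemma A.1 lets us move the eigenvalues of $H$ to the points $x_c$, with multiplicities $(m_c+o(1))m$. The change in operator norm is at most $\delta_M+o_P(1)$, where $\delta_M\to0$ as $M\to\infty$. Call the resulting matrix $H_0$, with spectral projections $Q_c$.

Given $H$, each $Q_cG_1$ is a standard Gaussian matrix with $s=o(m)$ columns and about $m_cm$ rows. Therefore

$$\|Q_cG_1/\sqrt m-\sqrt{m_c}\,V_c\|=o_P(1),$$

where $V_c$ is the isometry in its polar decomposition. Put $G_0=\sum_c\sqrt{m_c}\,V_c$ and

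$$T_0=\begin{pmatrix}\Theta&G_0^*\\G_0&H_0\end{pmatrix}.$$

Then $\|T-T_0\|_{(t)}\le\delta_M+o_P(1)$.

The span of $\mathbb C^s$ and the ranges of the $V_c$ is invariant under $T_0$. On this span, $T_0$ is unitarily equivalent to

$$\bigoplus_{j=1}^s\big(\mathsf J_{M+1}+\theta_j\,e_0e_0^*\big),$$

where $e_0$ is the first basis vector and zero eigenvalues of $\Theta$ are included. The same equivalence takes $\Theta$ to $\bigoplus_j\theta_je_0e_0^*$. On the orthogonal complement, $T_0$ has norm less than $2$. In particular $T_0$ has at most $t$ eigenvalues above $2$.

*3. The rank one problem.* An eigenvector of $\mathsf J_{M+1}+\theta e_0e_0^*$ with eigenvalue $z+1/z>2$, where $z=e^\zeta>1$, has entries $v_i=\sinh((M+1-i)\zeta)$ for $0\le i\le M$. It exists exactly when

$$\theta=\frac{\sinh((M+2)\zeta)}{\sinh((M+1)\zeta)}=z+\frac{2\sinh\zeta}{e^{2(M+1)\zeta}-1}.$$

The last term lies between $0$ and $1/(M+1)$.

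If this equation has no solution, then $\theta\le1+1/(M+1)$ by continuity. In that case $f$ annihilates the block, and the squared Bures distance from $\theta e_0e_0^*$ is $\theta$.

Otherwise $v_i/v_0\le z^{-i}$, so the squared overlap $q_0$ of the normalised eigenvector with $e_0$ is at least $1-z^{-2}$. The shrunk eigenvalue is $\hat\theta=f(z+1/z)=z-1/z$, and $\theta q_0\ge\hat\theta$. The squared Bures distance is then

$$\theta+\hat\theta-2\sqrt{\theta\hat\theta q_0}\le\theta-\hat\theta\le\frac1z+\frac1{M+1}.$$

In both cases the squared distance is at most $\min\{\theta,1/\theta\}+2/(M+1)$, and it vanishes when $\theta=0$. Summing over the blocks,

$$D_B\big(f(T_0),\Theta\oplus0\big)^2\le\sum_j\min\{\theta_j,1/\theta_j\}+\frac{2t}{M+1}.$$

The sum on the right is at most $t$. Apply Lemma A.2, the bound $D_B^2\le\|\cdot\|_1$ and the triangle inequality. Letting first $d\to\infty$ and then $M\to\infty$ proves the proposition. $\square$
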